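# Optimal Auctions through a Running Minimum: Short Proofs for Differentiable Economics

Claude

*Autonomous unpublished manuscript*

## Abstract

A neural network can suggest an auction, but its optimality still needs a proof. Dütting, Feng, Narasimhan, Parkes, and Ravindranath found in this way the optimal auction for a bidder whose values for two items are uniform on a triangle, and they certified it with an optimal transport plan. We prove their theorem by calculus alone. A running minimum along the hypotenuse reduces the problem to the nonnegativity of two quadratics. The same argument treats the deterministic and the randomized regime, and it also shows that the optimum is unique. In addition, we give short proofs of their generalization and covering number bounds.

## 1 Introduction

Few revenue-optimal auctions for several items are known exactly. Even with one bidder and a correct guess for the answer, one has to rule out every competing menu of lotteries.

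Dütting et al. [5] proposed obtaining such guesses by training neural networks, and they prove two kinds of results. The first is an exact solution, suggested by their RochetNet architecture, for a bidder whose values are uniform on a triangle [5, Theorem 5.1]. The second is a generalization bound for revenue and regret [5, Theorem 2.2], which they instantiate for their RegretNet architecture [5, Theorem 3.1].

The exact solution is our main subject. Its proof in [5], the only one we know, uses the transport duality of Daskalakis et al. [2, 3]. It splits the triangle into three regions and gives a transport plan for each. On the hardest region, the plan follows a continuum of implicitly defined lines, and a geometric argument by contradiction shows that these lines do not cross. This is carried out in the randomized regime, while the deterministic regime is only sketched.

### 1.1 Our Contribution

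We prove the optimality theorem in both regimes without constructing a transport plan or appealing to the existence of one.

Integration by parts writes revenue as a constant minus three terms. Two are nonnegative by individual rationality. The third is a linear functional of a monotone function $w$. We compare $w$ with its running minimum along the hypotenuse. The excess of $w$ over this minimum earns weight $4$ on the hypotenuse and costs at most $3$ in the interior, so it can be discarded. What remains is a function of one variable, which a second integration by parts handles. The proposed menu makes all three terms vanish, and the equality case gives uniqueness.

We also prove the two statistical theorems, each from a single Lipschitz estimate.

### 1.2 Discussion

The transport proof needs only weak duality, which is easy. Its work lies in constructing the dual solution, and that is the step we remove. Our proof uses no result from auction theory or optimal transport.

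For the generalization bound the gain is smaller. The proof in [5] uses Rademacher complexity, Massart's lemma, and a chain of auxiliary covers. Bounds of Hoeffding type have since been given by Duan et al. [4, Theorem 2.6] and Qin et al. [11, Theorem 3.6]. The latter still pass through covers of the payment, utility, and regret classes. We use the same standard concentration step on a single cover of the auction class. This shortens their argument but is not a new method.

For the covering number bound we discretize the parameters, as in [5]. Measuring errors in the maximum norm lets one calculation handle all three architectures.

### 1.3 Further Related Work

Describing a mechanism by its utility function is due to Rochet [12], and our revenue identity is an instance of the one used by Manelli and Vincent [9]. Reducing optimality to stochastic dominance is the approach of Daskalakis et al. [2, 3], and Lemma 1 below is a first-order dominance statement of this kind. The reduction to one variable is in the spirit of Pavlov [10]. We have not found the running-minimum argument in earlier work on this problem.

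Other triangular domains are studied by Lev [8] for exclusive items, by Haghpanah and Hartline [6] through virtual values, and by Shen et al. [13] through a transport argument close to that of [5]. Basford and Condorelli [1] recently proved that the Straight-Jacket Auction is optimal on the cube, using a continuous form of Hall's theorem.

### 1.4 Organization

Section 2 states the optimality theorem and the inequality behind it. Section 3 states the statistical bounds, and Section 4 concludes. All proofs are in Appendix A.

## 2 Auction Design as a Monotonicity Problem

### 2.1 Preliminaries

Fix $c>0$. One additive bidder has values $v=(v_1,v_2)$, uniformly distributed on

$$T=\{v : v_1/c+v_2\le 2,\ v_1\ge 0,\ v_2\ge 1\}.$$

A mechanism consists of allocation probabilities $g:T\to[0,1]^2$ and payments $p:T\to\mathbb R$. Its utility function is $u(v)=v\cdot g(v)-p(v)$. It is *incentive compatible* (IC) if $u(v)\ge v\cdot g(b)-p(b)$ for all $v,b\in T$, and *individually rational* (IR) if $u\ge0$. Letting the bidder choose from a menu that includes the null outcome gives an IC and IR mechanism.

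**Theorem 1** (cf. [5, Theorem 5.1]). *The following menu maximizes expected revenue among all IC and IR mechanisms.*

*(a) For $c\le1$: the null outcome at price $0$, and $(1,1)$ at price $(2+\sqrt{1+3c})/3$.*

*(b) For $c>1$: the null outcome at price $0$, $(1/c,1)$ at price $4/3$, and $(1,1)$ at price $1+c/3$.*

*Moreover, every optimal mechanism agrees with this one almost everywhere.*

The proof is in Appendix A.2.

### 2.2 Formulation as a Monotonicity Problem

Write $v=(cx,1+y)$. Then $(x,y)$ has density $2$ on

$$D=\{(x,y):x,y\ge0,\ x+y\le1\}.$$

To treat both regimes together, put

$$s=\min\{c,1\},\qquad t=\frac{\sqrt{1+3s}-1}{3},\qquad a=\frac ts .$$

Since $3t^2+2t=s$ and $0<t\le1/3$, we have

$$3at+2a=1,\qquad 1/3\le a<1/2. \tag{1}$$

For $c\ge1$ the constants are $s=1$ and $t=a=1/3$. In both regimes, the menu of Theorem 1 has utility function

$$u^*(x,y)=\max\{0,\ sx+y-t,\ cx+y-ca\}. \tag{2}$$

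The last two entries coincide when $c\le1$. Define the sale region $S=\{(x,y)\in D: sx+y\ge t\}$ and the linear functional

$$\Lambda(f)=4\int_0^1 f(x,1-x)\,dx-2\int_a^1 f(x,0)\,dx-6\iint_S f .$$

**Lemma 1.** *If $w:D\to\mathbb R$ is Lipschitz and nondecreasing in each coordinate, then $\Lambda(w)\ge0$.*

We prove this in Appendix A.1. It will be applied to $w=cx+y-u$, which is nondecreasing because allocation probabilities are at most one.

## 3 Learning Auctions from Samples

### 3.1 Generalization Bounds

Now consider $n$ bidders and $m$ items, with every bundle worth at most $1$ to every bidder. A valuation is a vector $v_i\in V_i\subseteq[0,1]^J$. Its coordinates index items for additive and unit-demand bidders ($J=m$), and bundles for combinatorial bidders ($J=2^m$).

Under an auction $A=(g,p)$ and bids $b\in\prod_i V_i$, bidder $i$ has utility $u_i(v_i;b)=v_i\cdot g_i(b)-p_i(b)$. Feasibility of the allocation gives $v_i\cdot g_i(b)\in[0,1]$. Her *regret* at the profile $v$ is

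$$\sup_{b_i\in V_i}u_i(v_i;(b_i,v_{-i}))-u_i(v_i;v).$$

Let $\mathit{rev}(A)$ be the expected total payment and $\mathit{rgt}(A)$ the expected regret averaged over bidders. Hats denote the corresponding averages over $L$ independent profiles. As in [5], measurability is assumed throughout.

Let $\mathcal M$ be a class of IR auctions with nonnegative payments. Let $\mathcal N(r)$ be the least number of balls of radius $r$ that cover $\mathcal M$ in the distance

$$\sup_b\Big(\sum_{i,j}|g_{ij}(b)-g'_{ij}(b)|+\sum_i|p_i(b)-p'_i(b)|\Big).$$

The centers need not lie in $\mathcal M$. Put

$$\Delta_L=\inf_{r>0}\Big\{2r+2\sqrt{2\log\mathcal N(r)/L}\Big\}.$$

This is the quantity of [5], written with $r=\epsilon/(2n)$.

**Theorem 2** (cf. [5, Theorem 2.2]). *Let $\delta\in(0,1)$. Each of the following bounds holds for all $A\in\mathcal M$ with probability at least $1-\delta$:*

$$\mathit{rev}(A)\ge\widehat{\mathit{rev}}(A)-2n\Delta_L-n\sqrt{\log(1/\delta)/L},$$

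$$\mathit{rgt}(A)\le\widehat{\mathit{rgt}}(A)+2\Delta_L+\sqrt{\log(1/\delta)/L}.$$

*If $\delta\le1/2$, they hold jointly with probability at least $1-\delta$. The same is true for $\delta>1/2$ with $\log(2/\delta)$ in place of $\log(1/\delta)$.*

The proof is in Appendix A.3. In [5] the last terms carry unspecified constants, which here equal $1$.

The joint statement does need an adjustment as $\delta\to1$, whatever the constants. Take $n=m=L=1$, a value uniform on $\{0,1\}$, and the single auction that always allocates the item and charges the bid. Then $\Delta_L=0$, and both the payment and the regret equal the value. Every sample therefore either overestimates revenue or underestimates regret by $1/2$, while $\log(1/\delta)\to0$.

### 3.2 Covering Number Bounds

RegretNet has an allocation network and a payment network. Each passes the $nJ$ bids through $R\ge1$ hidden layers of $K$ tanh units and then through an affine layer, whose outputs we call scores. Each $g_{ij}$ is a coordinate of a softmax of some of the scores, or a minimum of such coordinates. The payment $p_i$ is $b_i\cdot g_i(b)$ times the sigmoid of a score.

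Let $d$ be the total number of parameters, and put $H=1+\max\{K,nJ\}$.

**Theorem 3** (cf. [5, Theorem 3.1]). *Let $W\ge1$, and let $\mathcal M$ consist of the RegretNet auctions whose parameter vector has $\ell_1$ norm at most $W$. For additive, unit-demand, and combinatorial valuations,*

$$\Delta_L=O\Big(\sqrt{Rd\log(LWH)/L}\Big).$$

The proof is in Appendix A.4.

## 4 Conclusion

The optimality of the auction found by RochetNet follows from one inequality for monotone functions on a triangle. The running-minimum comparison uses only the fact that the boundary points dominating a given type form an interval. It may therefore help to verify learned auctions on other planar domains with a decreasing upper boundary.

## A Omitted Proofs

### A.1 Proof of Lemma 1

**Step 1: Functions of $x$ alone.** The vertical section of $S$ at $x$ has length $1-x-\max\{t-sx,0\}$. So $\Lambda$ integrates a function $h(x)$ against the weight $6x-2+6(t-sx)$ on $(0,a)$ and the weight $6x-4$ on $(a,1)$. This weight is $-\Phi'$, where

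$$\Phi(x)=\begin{cases}x\,\big(2-6t-3(1-s)x\big), & 0\le x\le a,\\ (1-x)(3x-1), & a\le x\le1.\end{cases}$$

At $x=a$ the two formulas differ by $1-2a-3at$, which is zero by (1). Also $\Phi(0)=\Phi(1)=0$. Integrating by parts gives, for Lipschitz $h$,

$$\Lambda(h)=\int_0^1\Phi\,h'. \tag{3}$$

We have $\Phi\ge0$ on $[a,1]$ because $a\ge1/3$. On $[0,a]$ it is concave and nonnegative at both ends, so $\Phi\ge0$ there too.

**Step 2: The running minimum.** Put

$$h(x)=\min_{x\le q\le1}w(q,1-q),\qquad e(x)=w(x,1-x)-h(x).$$

Then $h$ is Lipschitz and nondecreasing, and $e\ge0$. We claim that for $(x,y)\in D$,

$$w(x,0)\le h(x),\qquad w(x,y)\le h(x)+e(r)\quad\text{for all } r\in[x,1-y]. \tag{4}$$

Let $q$ attain the minimum that defines $h(x)$. If $q\le1-y$, then $w(x,y)\le w(q,1-q)=h(x)$ by monotonicity. This case always occurs when $y=0$. If $q>1-y$, then $x\le r<q$, so $h(r)=h(x)$. Hence $w(x,y)\le w(r,1-r)=h(x)+e(r)$, proving (4).

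**Step 3: Integration.** Away from the origin, write $(x,y)=\rho\,(r,1-r)$ with $0<\rho\le1$ and $0\le r\le 1$. Then $r\in[x,1-y]$ and $dx\,dy=\rho\,d\rho\,dr$. By (4) and $e\ge0$,

$$\iint_S(w-h)\le\int_0^1\!\!\int_0^1 e(r)\,\rho\,d\rho\,dr=\frac12\int_0^1e .$$

The function $w-h$ equals $e$ on the hypotenuse and is nonpositive on the bottom edge. Thus $\Lambda(w-h)\ge4\int_0^1 e-3\int_0^1 e$. Adding (3),

$$\Lambda(w)\ge\int_0^1\Phi\,h'+\int_0^1e\ \ge\ 0. \tag{5}$$

This proves the lemma. ∎

### A.2 Proof of Theorem 1

**Step 1: The upper bound.** Take any IC and IR mechanism. For $z=(x,y)$ and $z'=(x',y')$ in $D$, IC says

$$u(z')-u(z)\ge c\,g_1(z)(x'-x)+g_2(z)(y'-y).$$

Since $g\in[0,1]^2$, this shows that $u$ is Lipschitz, with $(u_x,u_y)=(cg_1,g_2)$ almost everywhere. Taking $z'\le z$ shows that $w=cx+y-u$ is nondecreasing.

The payment is $p=xu_x+(1+y)u_y-u$ almost everywhere. Integration by parts along rows and along columns gives

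$$\iint_D xu_x=\int_0^1x\,u(x,1-x)\,dx-\iint_Du,$$

$$\iint_D(1+y)u_y=\int_0^1\big[(2-x)\,u(x,1-x)-u(x,0)\big]dx-\iint_Du .$$

The expected revenue is therefore

$$\begin{aligned}2\iint_Dp&=4\int_0^1u(x,1-x)\,dx-2\int_0^1u(x,0)\,dx-6\iint_Du\\ &=\Lambda(cx+y)-\Lambda(w)-2\int_0^au(x,0)\,dx-6\iint_{D\setminus S}u .\end{aligned} \tag{6}$$

The three subtracted terms in the last line are nonnegative, by Lemma 1 and IR. So no mechanism earns more than $\Lambda(cx+y)$.

**Step 2: The menu attains the bound.** The third entry of (2) minus the second is $(c-s)(x-a)$. Outside $S$ we have $x<a$, so $u^*=0$ there, and the last two terms of (6) vanish. On $S$,

$$w^*:=cx+y-u^*=t+(c-s)\min\{x,a\}.$$

Since $\Lambda$ depends only on values on $S$, (3) gives $\Lambda(w^*)=(c-s)\int_0^a\Phi$. If $c\le1$, then $c-s=0$. If $c>1$, then $s=1$ and $t=1/3$, so $\Phi=0$ on $[0,a]$. In both cases the menu earns $\Lambda(cx+y)$, and it is optimal.

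**Step 3: Uniqueness.** For any optimal mechanism, all three subtracted terms in (6) vanish. Hence $u=0$ on the closure of $D\setminus S$. By (5), $e=0$ and $\Phi h'=0$ almost everywhere, so $\Lambda(w-h)=0$. By (4), $w\le h$, with equality on the hypotenuse. Together these force $w=h$ on $S$.

For $x\le a$ this gives $h(x)=w(x,t-sx)=t+(c-s)x$. On $[a,1]$ the function $h$ is constant, because $\Phi>0$ on $(a,1)$. Thus $u=u^*$, which determines $g$ and $p$ almost everywhere. ∎

### A.3 Proof of Theorem 2

We use Hoeffding's inequality [7]: if $f$ takes values in $[0,1]$ and $\widehat{\mathbf E}f$ is its average over $L$ i.i.d. samples, then $\mathbf P(\mathbf Ef-\widehat{\mathbf E}f>\tau)\le \exp(-2L\tau^2)$ for all $\tau>0$.

For the revenue bound let $f_A(v)=1-\frac1n\sum_ip_i(v)$. For the regret bound let $f_A(v)$ be the average regret at $v$. In either case truncate $f_A$ to $[0,1]$. For $A\in\mathcal M$ this changes nothing, by IR and nonnegativity of payments.

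If $A$ and $A'$ are at distance at most $r$, then their payments and utilities differ by at most $r$ at every bid profile. So do their suprema over misreports. Hence $|f_A-f_{A'}|\le2r$ pointwise.

Fix $\eta\in(0,1)$, and apply Hoeffding's inequality and a union bound to the centers of a smallest $r$-cover. With probability at least $1-\eta$,

$$\sup_{A\in\mathcal M}\big(\mathbf Ef_A-\widehat{\mathbf E}f_A\big)\le4r+\sqrt{\frac{\log\mathcal N(r)}{2L}}+\sqrt{\frac{\log(1/\eta)}{2L}} .$$

The left side does not depend on $r$, and its distribution function is right-continuous. We may therefore take the infimum over $r$ on the right, after which the first two terms total at most $2\Delta_L$.

Take $\eta=\delta$ for one bound and $\eta=\delta/2$ for both together. For $\delta\le1/2$, use $\log(2/\delta)\le2\log(1/\delta)$. ∎

### A.4 Proof of Theorem 3

Every parameter lies in $[-W,W]$. Every unit has at most $H$ inputs, counting a constant input for the bias, and all inputs lie in $[-1,1]$.

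Suppose two parameter vectors differ by at most $\eta$ in each coordinate. Let $E_k$ be the largest resulting difference in a pre-activation at layer $k$, with $E_0=0$. Since tanh is $1$-Lipschitz, $E_k\le H\eta+HWE_{k-1}$. As $HW\ge2$, the scores differ by at most $E=2H\eta(HW)^R$.

A softmax coordinate $\pi_j$ has gradient of $\ell_1$ norm at most $2\pi_j(1-\pi_j)\le1$. It is therefore $1$-Lipschitz in the maximum norm, as are minima and the sigmoid. So each $g_{ij}$ changes by at most $E$, and each $p_i$ by at most $2JE$. The two auctions are at distance at most $3nJE\le6\eta(HW)^{R+2}$.

Choose $\eta$ to make this last quantity equal to $r$. Divide $[-W,W]^d$ into cubes of side at most $\eta$, and pick one admissible parameter vector from each cube that contains one. This gives

$$\log\mathcal N(r)\le d\log\big\lceil12W(HW)^{R+2}/r\big\rceil .$$

Taking $r=L^{-1/2}$ in the definition of $\Delta_L$ proves the theorem. ∎
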